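# Private Model Personalization Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ users who hold $m$ samples each and learn personal linear predictors in $\mathbb R^d$ through a shared $k$-dimensional embedding, under user-level $(\epsilon,\delta)$-differential privacy (DP). The efficient algorithms of [JRS+21] and [SZB25] are analyzed for least squares with identity covariance, linear labels and diverse users. We remove these restrictions. Let
$$\tau=\frac1m\Big(1+\frac{d\sqrt{\min\{m,d\}}}{n\epsilon}\Big).$$
For any convex $G$-Lipschitz loss, we give a polynomial-time federated algorithm with excess risk $\widetilde O(G\Gamma\sqrt{k\tau})$ against the best rank-$k$ model whose predictors have norm at most $\Gamma$. No label model is needed, and each user may have its own sub-Gaussian feature distribution with arbitrary covariance. If the users' risks grow quadratically at rate $\mu$ around a rank-$k$ optimum, the bound improves to $\widetilde O(G^2k\tau/\mu)$. Up to logarithmic factors, the first guarantee is minimax optimal in its nuclear-norm form, and the second is minimax optimal in $n,m,d,k,\epsilon$. This answers both questions left open in [SZB25]. In the regression model of that paper, our results imply its main theorem up to logarithmic factors, without initialization and with a privacy term smaller by a factor of at least $k^2$.

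## 1 Introduction

Many learning systems serve users whose tasks are related but different. A single user usually has too few samples to fit a high-dimensional model, while one common model ignores the differences between users. Shared representation learning offers a compromise: the users jointly find a few useful directions in feature space, and each fits a small model on those directions.

The shared object is computed from everyone's data, so it can leak information. User-level DP limits this leakage by requiring that everything published be insensitive to the whole dataset of any one user.

Jain et al. [JRS+21] gave an efficient private algorithm for this problem for linear regression with standard Gaussian features. Snedeker, Zhou and Bassily [SZB25] gave a federated algorithm with a better bound for isotropic sub-Gaussian features. They asked whether efficient private personalization is possible for arbitrary covariance matrices, and for losses such as the hinge and logistic losses. One obstacle is that both algorithms start from a moment estimate of the embedding. If user $i$ has covariance $\Sigma_i$ and parameter $w_i^*$, the relevant moment is $\Sigma_iw_i^*$, and these vectors need not lie near any low-dimensional subspace.

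In this work we answer both questions with a convex method that needs no starting point.

### 1.1 Contributions

**General losses and covariances:** For every convex $G$-Lipschitz loss, we compete with all parameter matrices of nuclear norm at most $B\sqrt n$, with excess risk $\widetilde O(GB\sqrt\tau)$ (Theorem 6). Taking $B=\Gamma\sqrt k$ covers all rank-$k$ models with predictors of norm at most $\Gamma$. The covariances may be unknown, singular and different across users.

**Fast rates under quadratic growth:** We obtain excess risk $\widetilde O(G^2k\tau/\mu)$ without smoothness (Theorem 7). This covers logistic regression. It also covers least squares with user-specific covariances and noise of finite variance (Corollary 8), which sharpens the privacy term of [SZB25] in their own model.

**Matrix weights from biased private sketches:** For $m\le d$, adding Gaussian noise to the full gradient matrix would put $d^{3/2}/(mn\epsilon)$ in place of $d/(\sqrt m\,n\epsilon)$ in $\tau$. We avoid this loss with low-rank sketches (Lemma 10). The sketches are biased, and we show that matrix multiplicative weights tolerates worst-case errors arranged along a binary tree (Lemma 11).

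**Lower bounds:** Theorem 12 matches both rates up to logarithmic factors.

### 1.2 Related Work

**Private model personalization:** The closest works are [JRS+21] and [SZB25]. The latter builds on the FedRep algorithm [CHMS21]. Both also treat other losses through the exponential mechanism, which is not computationally efficient. Privacy models for multitask learning are compared in [ABS+24], and the optimization error of private trace-norm methods is studied in [LLZ+18].

**Shared representations without privacy:** Sharp subspace estimation rates for linear and generalized linear models appear in [NSXY24, CCK26], and a first-order method for the linear model appears in [DDF26]. Even and Massoulié [EM25] treat smooth convex objectives. They prove a fast rate for a nonconvex rank-constrained estimator and also analyze a nuclear-norm relaxation.

**Convex multitask learning:** Replacing the embedding by a positive semidefinite matrix of unit trace is due to [AEP08]. Non-private risk bounds and online algorithms for this relaxation appear in [MP13, BHKL19]. We also use matrix multiplicative weights [AK07], an unsquared penalty on personal corrections as in [DW23], and restarts with a shrinking radius as in [ANW12].

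**Private spectral methods:** We use tree aggregation [DNPR10, CSS11], which was applied to online PCA in [DTTZ14]. Our sketch is a Krylov version of the noisy power method [HP14]; see [EN26] for a recent gap-free analysis. Its proof combines an argument of [HMT11] with a conditioning property of Gaussian matrices used for query lower bounds in [SER18].

## 2 Preliminaries

User $i\in[n]$ holds a dataset $S_i$ of $m$ independent samples $(x_{i,j},y_{i,j})\sim\mathcal D_i$, and the datasets are independent. The matrix $X_i\in\mathbb R^{m\times d}$ has rows $x_{i,j}^\top$. For a loss $\ell$ and a matrix $W\in\mathbb R^{n\times d}$ with rows $w_i^\top$, define
$$L_i(w)=\mathbb E_{\mathcal D_i}\,\ell(\langle w,x\rangle,y),\qquad \widehat L_i(w)=\frac1m\sum_{j=1}^m\ell(\langle w,x_{i,j}\rangle,y_{i,j}),\qquad L(W)=\frac1n\sum_{i=1}^nL_i(w_i).$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. A *density matrix* is positive semidefinite with unit trace. The map $\mathsf{clip}(\cdot,\phi)$ is the projection onto the Frobenius ball of radius $\phi$. The letters $c,C$ denote positive absolute constants. Throughout, $0<\epsilon\le1$, $\delta\in(0,1)$, the failure probability is $\beta\in(0,1)$, and
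$$b=\min\{m,d\},\qquad \tau=\frac1m\Big(1+\frac{d\sqrt b}{n\epsilon}\Big).$$
The notation $\widetilde O$ hides polylogarithmic factors in $n,m,d,1/\delta,1/\beta$ and in ratios of the scale parameters introduced below.

**Definition 1 (User-level DP).** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-user-level DP if $\mathbb P[\mathcal M(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in E]+\delta$ for all events $E$ whenever $S'$ is obtained from $S=(S_1,\dots,S_n)$ by replacing one $S_i$.

**Billboard Model.** As in [JRS+21, SZB25], a trusted server aggregates messages from the users. The transcript of its broadcasts must be user-level DP. Each user computes its predictor from this transcript and its own data, and does not publish it.

## 3 Private Matrix Weights Algorithm

### 3.1 Problem Setting and Assumptions

**Assumption 2 (Loss).** For every $y$, the function $\ell(\cdot,y)$ is nonnegative, convex and $G$-Lipschitz. Moreover, $L_i(0)\le\ell_0$ for all $i$.

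The value $\ell_0$ appears only inside logarithms.

**Assumption 3 (Features).** For all $i$ and all $\|u\|\le1$, we have $\mathbb E_{\mathcal D_i}\exp(\langle u,x\rangle^2/4)\le2$.

The condition $\mathbb Ee^{\langle u,x\rangle}\le e^{\|u\|^2/2}$ of [SZB25] implies Assumption 3. The next assumption is used only for the fast rate.

**Assumption 4 (Shared optimum with growth).** There are $U^*\in\mathbb R^{d\times k}$ with orthonormal columns and vectors $w_i^*=U^*v_i^*$ of norm at most $\Gamma$ such that, for all $i$,
$$L_i(w)-L_i(w_i^*)\ge\mu\|w-w_i^*\|^2\quad\text{whenever }\|w-w_i^*\|\le r .$$

Let $W^*$ and $V^*$ have rows $w_i^{*\top}$ and $v_i^{*\top}$. Let $\sigma_*$ be the $k$-th singular value of $V^*/\sqrt n$, which measures user diversity. It may be zero, and it always satisfies $\sigma_*^2\le\Gamma^2/k$.

**Parameters.** In the algorithms and their analysis we divide $\ell,\ell_0,\mu$ by $G$, so that $G=1$. Let
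$$\iota=C_0\log\frac{ndm\chi}{\delta\beta},$$
where $C_0$ is a sufficiently large absolute constant. We take $\chi=2+\ell_0/B$ for Theorem 6 and $\chi=2+\mu\ell_0+\mu\Gamma$ for Theorem 7. Let $T$ be the least power of two with $T\ge d$, and set
$$\omega=\frac{\iota}{\sqrt m},\quad \psi=4\omega\sqrt d,\quad \phi=\frac{16\iota^2\sqrt{db}}m,\quad \hat\sigma=\frac{12\phi\iota^2}{n\epsilon},\quad \theta=\iota^5\tau,\quad \bar\tau=\iota^7\tau,\quad \eta=\frac1{\theta T}.$$

### 3.2 Main Algorithm

The shared state consists of an orthogonal projector $P$ and a density matrix $D$. A user's predictor is $w=p+D^{1/2}v+e$. Here $p$ uses directions already accepted, $v$ uses the candidate directions weighted by $D$, and $e$ is a personal correction. Given $\gamma>0$, the local problem is
$$f_i(D)=\min_{\substack{p=Pp,\ \|p\|\le\Gamma\\ v,e\in\mathbb R^d}}\ \widehat L_i(p+D^{1/2}v+e)+\frac{\|v\|^2}{2\gamma}+\psi\|e\|. \tag{1}$$
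When $P=0$, the value of $\Gamma$ is irrelevant. With $\widehat L_i^*$ denoting the convex conjugate, Fenchel duality gives
$$f_i(D)=\max_{\|g\|\le\psi}\ -\widehat L_i^*(g)-\Gamma\|Pg\|-\frac\gamma2g^\top Dg. \tag{2}$$
Both optima are attained, and ties are broken by a fixed measurable rule. By (2), $f_i$ is convex, and a maximizer $g$ gives the subgradient $-\frac\gamma2gg^\top$.

Algorithm 1 runs multiplicative weights on these subgradients. A *dyadic interval* is a set $\{a2^h+1,\dots,(a+1)2^h\}\subseteq[T]$. The binary expansion of $t$ partitions $[t]$ into dyadic intervals of decreasing length.

> **Algorithm 1: Private Matrix Weights**
>
> **Require:** a projector $P$ and a radius $B$. Each user knows whether it is active.
>
> 1. Set $\gamma=4B/\sqrt{\bar\tau}$ and $\widehat A_0=0$.
> 2. For $t=1,\dots,T$:
>    - The server broadcasts $D_t=\exp(\eta\widehat A_{t-1})/\operatorname{tr}\exp(\eta\widehat A_{t-1})$.
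>    - Each active user computes a maximizer $g_{i,t}$ of (2) at $D_t$. Inactive users set $g_{i,t}=0$.
>    - For each dyadic interval $\mathcal I$ ending at $t$, run Algorithm 3 on $N_i=\frac1{|\mathcal I|}\sum_{t'\in\mathcal I}g_{i,t'}g_{i,t'}^\top$ with noise level $\hat\sigma\sqrt{T/|\mathcal I|}$. Let $\widehat A_{\mathcal I}$ be $|\mathcal I|$ times its output.
>    - Let $\widehat A_t$ be the sum of $\widehat A_{\mathcal I}$ over the binary partition of $[t]$.
> 3. The server broadcasts $\bar D=\frac1T\sum_tD_t$.
> 4. Every user solves (1) at $\bar D$. It keeps the solution $(p_i,v_i,e_i)$ and the predictor $w_i=p_i+\bar D^{1/2}v_i+e_i$.

For the fast rate we call Algorithm 1 repeatedly, each time moving the leading eigenvectors of $\bar D$ into $P$.

> **Algorithm 2: Private Embedding Growth**
>
> 1. Set $K=2200$ and $\alpha=\sqrt{k\bar\tau}$. Let $\Gamma_j=2^{J-j}K\alpha/\mu$, where $J\ge0$ is the least integer giving $\Gamma_0\ge\Gamma$. Set $P_0=0$. All users start active.
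> 2. For $j=0,\dots,J$:
>    - Run Algorithm 1 with $P=P_j$ and $B=\sqrt k\,\Gamma_j$.
>    - Let $P_{j+1}$ project onto the span of the range of $P_j$ and the top $\min\{Kk,d\}$ eigenvectors of $\bar D$.
>    - If $4\psi\le\mu r$, each user with $\|e_i\|>\psi\Gamma_j/(K\alpha)$ becomes permanently inactive. This status is not broadcast.
> 3. Every user, active or not, keeps its predictor from the last call.

For either algorithm, $W^{\rm priv}$ denotes the matrix of final predictors. Both use $\widetilde O(d)$ rounds of linear algebra and local convex programming. We describe them with exact local solutions. The proofs use these solutions only through feasibility and objective values, so inverse-polynomial accuracy suffices.

**Theorem 5.** Algorithms 1 and 2 are $(\epsilon,\delta)$-user-level DP in the billboard model.

**Theorem 6.** Suppose Assumptions 2 and 3 hold. Run Algorithm 1 with $P=0$, any $B>0$, and all users active. With probability at least $1-\beta$,
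$$L(W^{\rm priv})-\min_{\|W\|_*\le B\sqrt n}L(W)\ \le\ 11\,GB\sqrt{\bar\tau}.$$
In particular, for $B=\Gamma\sqrt k$, the excess risk over every $W$ of rank at most $k$ with rows of norm at most $\Gamma$ is $\widetilde O(G\Gamma\sqrt{k\tau})$.

**Theorem 7.** Suppose Assumptions 2, 3 and 4 hold. Put $\nu=1$ if $r\ge\Gamma$, and $\nu=\sigma_*/\Gamma$ otherwise. Assume
$$KG\sqrt{k\bar\tau}\le\mu r\nu. \tag{3}$$
With probability at least $1-\beta$, Algorithm 2 satisfies
$$L(W^{\rm priv})-L(W^*)\le\widetilde O\!\left(\frac{G^2}{\mu}\Big(\frac km+\frac{kd\sqrt{\min\{m,d\}}}{mn\epsilon}\Big)\right)$$
and $\max_i\|w_i^{\rm priv}-w_i^*\|\le20G/\mu$.

When $r\ge\Gamma$, diversity plays no role. If (3) fails in that case, Theorem 6 already gives the same risk bound.

For the logistic loss, suppose the users' risk minimizers have norm at most $\Gamma$ and span at most $k$ dimensions, and that $\mathbb E_{\mathcal D_i}xx^\top\succeq I/\kappa$. Then Assumption 4 holds with $r=\Gamma$ and with $\mu$ depending only on $\kappa$ and $\Gamma$ (Appendix B.1). For least squares, we train with a Huber loss.

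**Corollary 8.** Suppose the features of user $i$ are centered, satisfy Assumption 3, and have unknown covariance $\Sigma_i\succeq I/\kappa$, where $\kappa\ge1$. Let $y=\langle x,U^*v_i^*\rangle+\zeta$, where $\|v_i^*\|\le\Gamma$, the noise $\zeta$ is independent of $x$, and $\mathbb E\zeta^2\le R^2$ with $R>0$. With probability at least $1-\beta$, an efficient $(\epsilon,\delta)$-user-level DP algorithm attains excess squared-loss risk

(a) $\widetilde O\big(\kappa^2(R^2+\Gamma^2)k\tau\big)$, with no further condition;

(b) $\widetilde O\big(\kappa^2R^2k\tau\big)$, provided $\sigma_*^2/\Gamma^2$ exceeds $\kappa^2k\tau$ by a sufficiently large polylogarithmic factor.

These predictors need not have rank $k$. One more round, using the PCA mechanism of [DTTZ14], produces an embedding with exactly $k$ columns.

**Proposition 9.** Suppose the users hold predictors with $\frac1n\sum_i\|w_i-w_i^*\|^2\le a^2$. One further $(\epsilon,\delta)$-DP broadcast yields $U^{\rm priv}\in\mathbb R^{d\times k}$ with orthonormal columns, and local vectors $v_i^{\rm priv}$, such that with probability at least $1-\beta$,
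$$\frac1n\sum_i\|U^{\rm priv}v_i^{\rm priv}-w_i^*\|^2\le Ca^2+\widetilde O\left(\min\Big\{\frac{\Gamma^2k\sqrt d}{n\epsilon},\ \frac{\Gamma^4dk}{n^2\epsilon^2\sigma_*^2}\Big\}\right).$$

### 3.3 Private Sketching Algorithm

A user's gradient can have norm about $\sqrt{d/m}$, but its projection onto a fixed $m$-dimensional subspace has norm $\widetilde O(1)$. Multiplying by $m$ vectors at once therefore has nearly the same sensitivity bound as multiplying by one. This block size suffices because all but $m$ eigenvalues of the averaged gradient matrix are $\widetilde O(\tau)$.

> **Algorithm 3: Private Krylov Sketch**
>
> **Require:** a matrix $N_i\succeq0$ at each user, and a noise level $\sigma$.
>
> 1. Set $q=\lceil3\iota\rceil$. Let $Q_1$ be an orthonormal basis of the range of a standard Gaussian matrix $\Omega\in\mathbb R^{d\times b}$.
> 2. For $l=1,\dots,q+1$:
>    - Broadcast $Q_l$ and release $Y_l=\frac1n\sum_i\mathsf{clip}(N_iQ_l,\phi)+Z_l$, where $Z_l$ has independent $\mathcal N(0,\sigma^2)$ entries.
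>    - Set $\Pi_l=\sum_{l'\le l}Q_{l'}Q_{l'}^\top$. Let $Q_{l+1}$ be an orthonormal basis, possibly empty, of the range of $(I-\Pi_l)Y_l$.
> 3. Return the symmetric part $\widehat N$ of $\sum_{l\le q+1}Y_lQ_l^\top$.

**Lemma 10.** Fix $N=\frac1n\sum_iN_i$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\lambda_{d+1}=0$. If Algorithm 3 is run without clipping, then with probability at least $1-Ce^{-\iota}$,
$$\|\widehat N-N\|\le2\lambda_{b+1}+C\sigma\sqrt{d\iota}.$$

The errors of the sketches do not cancel across rounds. The following deterministic lemma shows that no cancellation is needed.

**Lemma 11.** Let $T=2^H$, $\eta=1/(\theta T)$ and $0\preceq M_t\preceq I/\eta$. Suppose the symmetric matrices $\widehat A_{\mathcal I}$ satisfy
$$\Big\|\widehat A_{\mathcal I}-\sum_{t\in\mathcal I}M_t\Big\|\le\theta\sqrt{|\mathcal I|\,T}\quad\text{for every dyadic }\mathcal I. \tag{4}$$
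Then, with $D_t$ defined as in Algorithm 1,
$$\Big\|\frac1T\sum_tM_t\Big\|\le\frac4T\sum_t\langle D_t,M_t\rangle+\theta(\log d+H^2).$$

**Comparison with [SZB25]:** Their main result (Theorem 10 there) assumes $\Sigma_i=I$, sub-Gaussian noise, an initial embedding with constant overlap with $U^*$, and known bounds $\lambda\le\sigma_*$ and $\Lambda\ge\|V^*\|/\sqrt n$. It gives excess squared-loss risk
$$\widetilde O\left(\frac{(R^2+\Gamma^2)\Gamma^4\Lambda^2}{\sigma_*^4\lambda^2}\Big(\frac{d^2k}{n^2\epsilon^2}+\frac d{nm}\Big)\right)+\frac{R^2k}m .$$
Its hypotheses imply $m=\widetilde\Omega(k\Gamma^2/\sigma_*^2)$ and $n=\widetilde\Omega(d\sqrt k\,\Gamma^2/(\epsilon\sigma_*^2))$. Up to logarithmic factors, these imply the condition of Corollary 8(b). Since $\tau\le\frac2m+\frac{d^2}{n^2\epsilon^2}$, our bound is then at most
$$\widetilde O\left(\frac{R^2d^2k}{n^2\epsilon^2}+\frac{R^2k}m\right).$$
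The privacy term is smaller by the factor $(1+\Gamma^2/R^2)\,\Gamma^4\Lambda^2/(\sigma_*^4\lambda^2)\ge k^2$. If a rank-$k$ output is required, the extra term from Proposition 9 is smaller than their privacy term by a factor of at least $dk$. There are two costs: our $R^2k/m$ term carries logarithmic factors, and we use $\widetilde O(d)$ rounds where they use $\widetilde O(\Lambda^2/\lambda^2)$.

## 4 Lower Bounds for Private Personalization

The hard instances have standard Gaussian features. Thus allowing general losses and covariances does not change the worst-case rates.

**Theorem 12.** Let $\delta\le\epsilon^2/(64d)$, and consider any algorithm that is $(\epsilon,\delta)$-user-level DP in the billboard model.

(a) For $1\le k\le d$, there is an instance with $x\sim\mathcal N(0,I)$, $y=\langle x,w_i^*\rangle+\mathcal N(0,1)$, $\operatorname{rank}W^*\le k$ and $\|w_i^*\|^2\le b/m$ on which the expected excess risk is at least $c\min\{b/m,k\tau\}$. This holds for both the squared loss and the absolute loss.

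(b) If $\tau\le b/m$, then for every $B>0$ there is an instance with these features and the absolute loss on which the expected excess risk over $\{W:\|W\|_*\le B\sqrt n\}$ is at least $cB\sqrt\tau$.

The quantity $b/m=\min\{1,d/m\}$ is the rate available without collaboration. With the absolute loss, the instances in (a) satisfy Assumption 4 with $G=\Gamma=r=1$ and $\mu=1/4$. Hence (a) matches Theorem 7 and Corollary 8(a) for constant scale parameters, and (b) matches Theorem 6.

## 5 Conclusion

Efficient private personalization is possible for all convex Lipschitz losses and arbitrary sub-Gaussian features. Under quadratic growth, its rate is the minimax rate of Gaussian least squares up to logarithmic factors.

Two questions remain. *(i) Rank constraints without growth:* Theorem 6 is tight for nuclear-norm balls, but we do not know whether an efficient algorithm can have a smaller privacy term against rank-$k$ comparators alone. *(ii) Communication:* we do not know whether polylogarithmically many rounds suffice at this level of generality.

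## Appendix A. Technical Lemmas

We use four standard facts.

**(F1)** [BS16] Adding $\mathcal N(0,\sigma^2)$ noise to each entry of a query of Euclidean sensitivity $\Delta$ satisfies $\Delta^2/(2\sigma^2)$-zero-concentrated DP (zCDP). These parameters add under adaptive composition. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP, and its outputs on neighboring inputs have order-2 Rényi divergence at most $2\rho$.

**(F2)** [Ver18, SST06] A GOE matrix is $(Z+Z^\top)/\sqrt2$ with $Z$ square and standard Gaussian. A standard Gaussian or GOE matrix with at most $d$ rows and columns has norm at most $C\sqrt{d\iota}$, except with probability $e^{-\iota}$. A standard Gaussian $Z\in\mathbb R^{b\times b}$ satisfies $\mathbb P[\|Z^{-1}\|\ge t\sqrt b]\le C/t$.

**(F3)** [Nes07] On symmetric matrices, $\Phi(A)=\log\operatorname{tr}e^A$ is monotone in the semidefinite order, and $0\le\frac{d^2}{dt^2}\Phi(A+tE)\le\|E\|^2$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+E}\le\operatorname{tr}(e^Ae^E)$.

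**(F4)** [LT91, Lemma 6.3 and Theorem 4.12] Let $\Delta_i(w)=(L_i-\widehat L_i)(w)-(L_i-\widehat L_i)(u)$ for a fixed $u$. Let $h=\frac1m\sum_j\varepsilon_jx_{i,j}$ with independent uniform signs $\varepsilon_j$. For a 1-Lipschitz loss, a bounded set $\mathcal W$ and $t\ge1$, symmetrization and contraction give
$$\Big\|\sup_{w\in\mathcal W}|\Delta_i(w)|\Big\|_{L^t}\le4\Big\|\sup_{w\in\mathcal W}|\langle h,w-u\rangle|\Big\|_{L^t}.$$

For a unit vector $u$, Assumption 3 gives
$$\mathbb E\langle u,x\rangle^2\le3,\qquad \mathbb E\langle u,x\rangle^4\le32,\qquad \mathbb P[|\langle u,x\rangle|>t]\le2e^{-t^2/4}. \tag{5}$$

The first lemma lets us reuse the data in every round. It is an instance of the principle that privacy implies generalization [DFH+15].

**Lemma 13.** Let the transcript $\mathcal T$ be $\rho$-zCDP. Suppose a set $E$ satisfies $\mathbb P[(t,S_i)\in E]\le\beta'$ for every fixed transcript $t$. Then $\mathbb P[(\mathcal T,S_i)\in E]\le e^\rho\sqrt{\beta'}$.

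*Proof.* Let $\mathcal T'$ be the transcript when $S_i$ is replaced by an independent copy. Conditionally on all datasets, Cauchy–Schwarz and (F1) give $\mathbb P[(\mathcal T,S_i)\in E]\le e^\rho\,\mathbb P[(\mathcal T',S_i)\in E]^{1/2}$. Average over the datasets, apply Jensen's inequality, and use that $\mathcal T'$ is independent of $S_i$. ∎

**Lemma 14.** Each of the following holds with probability at least $1-e^{-\iota}$.

(a) For a fixed $i$ and a fixed $Q$ with at most $m$ orthonormal columns, $\|X_iQ\|\le4\iota\sqrt m$.

(b) For all $U\in\mathbb R^{d\times m}$ with $\|U\|\le1$ simultaneously, $\frac1{nm}\sum_i\|X_iU\|^2\le C\iota(1+d/n)$.

*Proof.* Fix $U$ with at most $m$ columns and $\|U\|\le1$. A $\frac12$-net of the unit ball of its domain has at most $5^m$ points $a$, and $\|X_iU\|\le2\max_a\|X_iUa\|$. Assumption 3 gives $\mathbb E\exp(\|X_iUa\|^2/4)\le2^m$. Hence $\mathbb E\exp(\|X_iU\|^2/16)\le10^m$, and Markov's inequality proves (a).

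The map $U\mapsto(\sum_i\|X_iU\|^2)^{1/2}$ is a seminorm. Its supremum over the spectral unit ball is at most twice its maximum over a $\frac12$-net with at most $5^{dm}$ points. Independence across users, Markov's inequality and a union bound give
$$\sup_{\|U\|\le1}\sum_i\|X_iU\|^2\le64\,(nm\log10+dm\log5+\iota)$$
with probability at least $1-e^{-\iota}$. This proves (b). ∎

**Lemma 15.** Fix a user $i$, a vector $u$, a projector $P$ of rank $s$, a density matrix $D$ and $\xi>0$. For a triple $(p,v,e)$ with $p=Pp$, put
$$w=p+D^{1/2}v+e,\qquad \mathcal C=\sqrt{s+1}\,\|w-u\|+\|v\|+\sqrt d\,\|e\|.$$
With probability at least $1-e^{-\iota}$, all triples with $\mathcal C\le e^\iota\xi$ satisfy
$$|\Delta_i(w)|\le\omega(\mathcal C+\xi). \tag{6}$$

*Proof.* Let $\Pi$ project onto the span of $u$ and the range of $P$. Then
$$w-u=\Pi(w-u)+(I-\Pi)D^{1/2}v+(I-\Pi)e.$$
With $h$ as in (F4), it follows that
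$$|\langle h,w-u\rangle|\le\mathcal C\Big(\frac{\|\Pi h\|}{\sqrt{s+1}}+\|D^{1/2}(I-\Pi)h\|+\frac{\|h\|}{\sqrt d}\Big).$$
Each of the three terms has the form $\|Fh\|$ with $\|F\|_F\le1$. For $t\ge2$, sub-Gaussianity gives $\|\langle a,h\rangle\|_{L^t}\le C\|a\|\sqrt{t/m}$. The triangle inequality in $L^{t/2}$, applied over the rows of $F$, then bounds the $L^t$ norm of $\|Fh\|$ by $C\sqrt{t/m}$.

Apply (F4) and Markov's inequality with $t=2\iota$. For each fixed $A>0$, we get $\sup_{\mathcal C\le A}|\Delta_i(w)|\le CA\sqrt{\iota/m}\le\omega A/2$, except with probability $e^{-2\iota}$. A union bound over $A=2^j\xi$, for integers $0\le j\le2\iota$, finishes the proof. ∎

## Appendix B. Missing Proofs for Section 3

### B.1 Main algorithm results

The choice of $\iota$ ensures that $J+1\le\iota$, that $1+\log_2T\le\iota$, and that $\log d+(\log_2T)^2\le\iota^2$. Lemmas 10 and 11 are proved independently in Appendix B.2.

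**Proof of Theorem 5.** Given the earlier transcript, a user's active status and message depend only on its own data. Each release $Y_l$ therefore has sensitivity at most $2\phi/n$. By (F1), a release for the interval $\mathcal I$ has zCDP cost $2\phi^2|\mathcal I|/(n^2\hat\sigma^2T)$.

There are $q+1\le4\iota$ releases per interval, the dyadic intervals have total length at most $\iota T$, and Algorithm 1 is called at most $\iota$ times. The total cost is
$$\rho\le\frac{8\phi^2\iota^3}{n^2\hat\sigma^2}=\frac{\epsilon^2}{18\iota}.$$
All other broadcasts are post-processing. Since $\iota\ge\max\{1,\log(1/\delta)\}$, (F1) gives $(\epsilon,\delta)$-DP. ∎

For the utility proofs, fix nonrandom comparators $u_1,\dots,u_n$. In Theorem 6 they are the rows of a minimizer of $L$ over the nuclear-norm ball. In Theorem 7 they are the $w_i^*$. Let $\xi$ be the smallest radius $B$ that the algorithm uses. Within a call of Algorithm 1, put $M_t=\frac1n\sum_ig_{i,t}g_{i,t}^\top$.

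**Lemma 16.** With probability at least $1-\beta$, the following hold in every call of Algorithm 1.

(a) Inequality (4) holds.

(b) For every user, (6) holds with $u=u_i$ and the pair $(P,\bar D)$ at the triples $(p_i,v_i,e_i)$ and $(Pu_i,0,0)$. It also holds with the pair $(I,\bar D)$ at the triple $(w_i,0,0)$.

*Proof.* Since the loss is 1-Lipschitz, every $g$ with $\widehat L_i^*(g)<\infty$ equals $X_i^\top a/m$ for some $a\in[-1,1]^m$. Hence, for every matrix $Q$,
$$\|g_{i,t}\|\le\psi,\qquad \|Q^\top g_{i,t}\|\le\|X_iQ\|/\sqrt m. \tag{7}$$

*No clipping occurs.* Each block $Q_l$ is part of the transcript. By Lemmas 13 and 14(a), we have $\|X_iQ_l\|\le4\iota\sqrt m$, except with probability $2e^{-\iota/2}$. In that case (7) gives $\|N_iQ_l\|_F\le\psi\min\{\psi,4\iota\}=\phi$.

*The tail eigenvalues are small.* If $m\ge d$, then $\lambda_{b+1}(N)=0$. Otherwise, let $U$ contain the top $m$ eigenvectors of $N$. By (7) and Lemma 14(b),
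$$m\lambda_{m+1}(N)\le\operatorname{tr}(U^\top NU)\le\frac1{nm}\sum_i\|X_iU\|^2\le C\iota(1+d/n).$$
In both cases, $\lambda_{b+1}(N)\le C\iota\tau$.

*The sketches are accurate.* Condition on the data and on the transcript preceding a sketch. Couple the sketch with its unclipped version by using the same randomness. The two agree when no clipping occurs. Outside the failure event of Lemma 10, the left side of (4) is then at most
$$|\mathcal I|\Big(C\iota\tau+C\hat\sigma\sqrt{d\iota T/|\mathcal I|}\Big)\le C\iota^{9/2}\tau\sqrt{|\mathcal I|T}\le\theta\sqrt{|\mathcal I|T}.$$

*The deviation bounds hold.* The pair $(P,\bar D)$ is a function of the transcript. By Lemma 13, the conclusion of Lemma 15 for this pair, or for $(I,\bar D)$, fails with probability at most $2e^{-\iota/2}$. It remains to check that $\mathcal C\le e^\iota\xi$.

By Markov's inequality, $\widehat L_i(0)\le2n\ell_0/\beta$ for all $i$, except with probability $\beta/2$. Comparing with the zero triple in (1) gives
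$$\frac{\|v_i\|^2}{2\gamma}+\psi\|e_i\|\le\frac{2n\ell_0}\beta .$$
We have $\gamma\le4B\sqrt m$ and $\psi\ge1/\sqrt m$. In Theorem 6, $\xi=B$, $p_i=0$ and $\|u_i\|\le B\sqrt n$. In Theorem 7, $\xi\ge1/(\mu\sqrt m)$, $B/\xi\le1+2\mu\Gamma\sqrt m$, and $\|p_i\|,\|u_i\|\le\Gamma$. So for all three triples, $\mathcal C/\xi$ is bounded by a fixed polynomial in $ndm\chi/\beta$, which is at most $e^\iota$.

Apart from the bound on $\widehat L_i(0)$, we used $O(nd\iota^2)$ events, each failing with probability at most $Ce^{-\iota/2}$. For large $C_0$, these probabilities sum to at most $\beta/2$. ∎

We work on the event of Lemma 16 from now on. Within a call, write
$$\mathcal E_i=L_i(w_i)-L_i(u_i),\qquad z_i=\|w_i-u_i\|,\qquad s=\operatorname{rank}P.$$

**Lemma 17.** In every call of Algorithm 1, every user satisfies
$$\mathcal E_i+\frac{\|v_i\|^2}{4\gamma}+\frac{3\psi}4\|e_i\|\le f_i(\bar D)-\widehat L_i(u_i)+\omega\sqrt{s+1}\,z_i+5B\sqrt{\bar\tau}. \tag{8}$$
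Let $\mathcal A$ be the active set. If the matrix $F$ with rows $(I-P)u_i$, $i\in\mathcal A$, has $\|F\|_*\le B\sqrt n$, then also
$$\frac1n\sum_{i\in\mathcal A}\big(f_i(\bar D)-\widehat L_i(u_i)\big)\le B\sqrt{\bar\tau}. \tag{9}$$

*Proof.* By definition,
$$\mathcal E_i+\frac{\|v_i\|^2}{2\gamma}+\psi\|e_i\|=f_i(\bar D)-\widehat L_i(u_i)+\Delta_i(w_i).$$
Apply (6). Since $\omega^2\le\bar\tau$,
$$\omega\|v_i\|\le\frac{\|v_i\|^2}{4\gamma}+\gamma\omega^2\le\frac{\|v_i\|^2}{4\gamma}+4B\sqrt{\bar\tau}. \tag{10}$$
Together with $\omega\sqrt d=\psi/4$ and $\omega\xi\le B\sqrt{\bar\tau}$, this proves (8).

For (9), use $-\widehat L_i^*(g)\le\widehat L_i(u_i)-\langle g,u_i\rangle$ and $\|Pu_i\|\le\Gamma$ in (2). For active $i$, this gives
$$f_i(D_t)-\widehat L_i(u_i)\le-\langle g_{i,t},(I-P)u_i\rangle-\frac\gamma2g_{i,t}^\top D_tg_{i,t}.$$
Let $\bar M=\frac1T\sum_tM_t$, and let $\bar G$ have rows $\frac1T\sum_tg_{i,t}^\top$ for $i\in\mathcal A$. Jensen's inequality gives $\bar G^\top\bar G\preceq n\bar M$. Average the last display over $t$ and $i$, using the convexity of $f_i$ and $|\langle\bar G,F\rangle|\le\|\bar G\|\|F\|_*$. The left side of (9) is at most
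$$B\sqrt{\|\bar M\|}-\frac\gamma{2T}\sum_t\langle D_t,M_t\rangle.$$
Lemma 11 applies because $\eta\|M_t\|\le\eta\psi^2\le16/\iota^3\le1$. So this expression is at most
$$B\sqrt{\|\bar M\|}-\frac\gamma8\big(\|\bar M\|-\bar\tau\big)\le\frac{2B^2}\gamma+\frac{\gamma\bar\tau}8=B\sqrt{\bar\tau}.\qquad∎$$

**Proof of Theorem 6.** Here $s=0$ and $z_i\le\|u_i\|+\|v_i\|+\|e_i\|$. By (8), (10) and $\omega\le\psi/4$,
$$\mathcal E_i\le f_i(\bar D)-\widehat L_i(u_i)+\omega\|u_i\|+9B\sqrt{\bar\tau}.$$
The Frobenius norm is at most the nuclear norm, so $\frac1n\sum_i\|u_i\|\le B$. Averaging over users and applying (9) gives $11B\sqrt{\bar\tau}$. Finally, a matrix of rank at most $k$ with rows of norm at most $\Gamma$ has nuclear norm at most $\Gamma\sqrt{kn}$. ∎

**Proof of Theorem 7.** By (5), each $L_i$ is 2-Lipschitz, so $\mu r\le2$. Since $\nu\le1$, condition (3) gives $\Gamma_J\le r$ and $\alpha\le\mu r/K\le1$. Convexity extends Assumption 4 to
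$$\mathcal E_i\ge\mu z_i\min\{z_i,r\}. \tag{11}$$
In call $j$, we have $B\sqrt{\bar\tau}=\alpha\Gamma_j$, $\gamma=4k\Gamma_j/\alpha$ and $\alpha/\mu\le\Gamma_j/K$. Also $\omega\xi\le\alpha\Gamma_J$, and $\omega\sqrt{s+1}\le\alpha$ because $s\le Kk\iota$.

Treating $z_i\le r$ and $z_i>r$ separately, (11) gives $\alpha z_i\le\mathcal E_i/2+\alpha^2/(2\mu)$. So (8) implies, for every user,
$$\mathcal E_i+\frac{\|v_i\|^2}{2\gamma}+\psi\|e_i\|\le2\big(f_i(\bar D)-\widehat L_i(w_i^*)\big)+12\alpha\Gamma_j. \tag{12}$$
Let $\mathcal A_j$ be the active set in call $j$. Put $h_{i,j}=\|(I-P_j)w_i^*\|$ and $\bar h_j=\max_{i\in[n]}h_{i,j}$.

**Claim:** For $0\le j\le J$, we have $\frac1n\sum_{i\in\mathcal A_j}h_{i,j}^2\le\Gamma_j^2$.

**Base case:** This follows from $\Gamma_0\ge\Gamma$.

**Inductive step:** Suppose the claim holds at $j$. The matrix $F$ of Lemma 17 has rank at most $k$, so $\|F\|_*\le\sqrt{kn}\,\Gamma_j$. By (9) and (12),
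$$\frac1n\sum_{i\in\mathcal A_j}\Big(\mathcal E_i+\frac{\|v_i\|^2}{2\gamma}+\psi\|e_i\|\Big)\le14\alpha\Gamma_j, \tag{13}$$
and all terms on the left are nonnegative.

Since $\operatorname{tr}\bar D=1$, we have $\|(I-P_{j+1})\bar D^{1/2}\|\le(Kk)^{-1/2}$. Thus $h_{i,j+1}\le z_i+\|e_i\|+\|v_i\|/\sqrt{Kk}$. We also have $h_{i,j+1}\le\bar h_j$, so
$$h_{i,j+1}\le\min\{z_i,\bar h_j\}+\min\{\|e_i\|,\bar h_j\}+\frac{\|v_i\|}{\sqrt{Kk}}.$$
Let $\Theta_1,\Theta_2,\Theta_3$ be the sums over $\mathcal A_{j+1}$ of the squares of these three terms, divided by $n$. By (13),
$$\Theta_3\le\frac{28\gamma\alpha\Gamma_j}{Kk}=\frac{112\,\Gamma_j^2}K.$$

*Case 1: $4\psi\le\mu r$.* For any user, compare its solution of (1) with the feasible triple $(p_i,v_i,e_i+w_i^*-w_i)$. This gives $\widehat L_i(w_i)\le\widehat L_i(w_i^*)+\psi z_i$. The last statement of Lemma 16(b) then yields
$$\mathcal E_i\le\tfrac32\psi z_i+\alpha\Gamma_J.$$
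If $z_i>r$, the right side is at most $\frac38\mu rz_i+\mu r^2/K<\mu rz_i$, contradicting (11). Hence $z_i\le r$ and $\mu z_i^2\le\mathcal E_i$. Using $\frac32\psi z_i\le\frac12\mu z_i^2+\frac{9\psi^2}{8\mu}$, we conclude that in every call, every user satisfies
$$z_i\le r,\qquad \mathcal E_i\le3\psi^2/\mu+2\alpha\Gamma_J. \tag{14}$$
Now (13) gives $\Theta_1\le14\alpha\Gamma_j/\mu\le14\Gamma_j^2/K$. A user that remains active has $\|e_i\|^2\le\frac{\Gamma_j}{K\alpha}\psi\|e_i\|$, so $\Theta_2\le14\Gamma_j^2/K$. By (13) again, at most $14Kn\alpha^2/\psi^2$ users become inactive in this call.

*Case 2: $4\psi>\mu r$.* All users remain active. We first show that
$$\frac\alpha\mu\max\{1,\bar h_j/r\}\le\frac{\Gamma_j}K. \tag{15}$$
If $r\ge\Gamma$, this follows from $\bar h_j\le\Gamma$. Otherwise, the inductive hypothesis gives
$$\sigma_*^2\|(I-P_j)U^*\|_F^2\le\frac1n\sum_ih_{i,j}^2\le\Gamma_j^2.$$
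Hence $\bar h_j\le\Gamma\Gamma_j/\sigma_*$, and (15) follows from (3).

By (11) and the case assumption,
$$\min\{z_i,\bar h_j\}^2\le\max\{1,\bar h_j/r\}\frac{\mathcal E_i}\mu,\qquad \min\{\|e_i\|,\bar h_j\}^2\le\frac{4\bar h_j}{\mu r}\,\psi\|e_i\|.$$
So (13) and (15) give $\Theta_1\le14\Gamma_j^2/K$ and $\Theta_2\le56\Gamma_j^2/K$.

In both cases, $3(\Theta_1+\Theta_2+\Theta_3)\le546\,\Gamma_j^2/K\le\Gamma_j^2/4$. This proves the claim.

Consequently (13) holds at $j=J$, as does (15) in Case 2. The users in $\mathcal A_J$ contribute at most $14\alpha\Gamma_J=14K\alpha^2/\mu$ to the excess risk. Inactive users exist only in Case 1. By (14), they contribute at most
$$J\cdot\frac{14K\alpha^2}{\psi^2}\cdot\frac{3\psi^2}\mu+2\alpha\Gamma_J.$$
The total is $O(\iota k\bar\tau/\mu)$, as required.

It remains to bound $\max_iz_i$ in the last call. In Case 1, $z_i\le r\le2/\mu$. In Case 2, (15) gives $\bar h_J\le r$. The triple $(P_Jw_i^*,0,0)$ is feasible in (1), so Lemma 16(b) gives
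$$f_i(\bar D)-\widehat L_i(w_i^*)\le2\bar h_J+\alpha\bar h_J+\alpha\Gamma_J\le4r.$$
By (12), $\mathcal E_i\le20r$. Then (11) gives $z_i\le\max\{r,20/\mu\}=20/\mu$. ∎

**Growth of the logistic risk.** For $y\in\{\pm1\}$, the second derivative $\ell''(a)$ of the logistic loss is positive, independent of $y$, and decreasing in $|a|$. Let $A=\Gamma\sqrt{32\log(16\kappa)}$, let $\|w\|\le2\Gamma$, and let $u$ be a unit vector. By (5) and Cauchy–Schwarz,
$$\mathbb E\big[\langle u,x\rangle^2\,\mathbf 1\{|\langle w,x\rangle|>A\}\big]\le8e^{-A^2/(32\Gamma^2)}=\frac1{2\kappa}.$$
Hence $\nabla^2L_i(w)\succeq\frac{\ell''(A)}{2\kappa}I$ on this ball. Assumption 4 follows with $r=\Gamma$ and $\mu=\ell''(A)/(4\kappa)$.

**Proof of Corollary 8.** Let $\mathsf H_a(t)$ equal $t^2/2$ for $|t|\le a$ and $a|t|-a^2/2$ otherwise. For a parameter $\bar R\ge R$, train with $\ell(t,y)=\mathsf H_{4\bar R}(t-y)$. Assumption 2 holds with $G=4\bar R$ and $\ell_0=3\Gamma^2+R^2$.

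Let $w=w_i^*+z$ and $t=\langle z,x\rangle$. The excess squared-loss risk of $w$ is $z^\top\Sigma_iz$. The remainder
$$\mathsf H_{4\bar R}(t-\zeta)-\mathsf H_{4\bar R}(-\zeta)-\mathsf H_{4\bar R}'(-\zeta)\,t$$
is nonnegative, and it equals $t^2/2$ when $|t|,|\zeta|\le2\bar R$. The linear term has mean zero, because $x$ is centered and independent of $\zeta$. Since $\mathbb P[|\zeta|\le2\bar R]\ge3/4$, Cauchy–Schwarz and (5) give
$$L_i(w)-L_i(w_i^*)\ge\tfrac38\,\mathbb E\big[t^2\mathbf 1\{|t|\le2\bar R\}\big]\ge\tfrac38\Big(z^\top\Sigma_iz-8\|z\|^2e^{-\bar R^2/(2\|z\|^2)}\Big).$$
For $\|z\|\le r:=\bar R/\sqrt{2\log(16\kappa)}$, the right side is at least $\frac3{16}z^\top\Sigma_iz$. So Assumption 4 holds with $\mu=3/(16\kappa)$. By convexity, every $z$ satisfies
$$z^\top\Sigma_iz\le\tfrac{16}3\max\{1,\|z\|/r\}\,\big(L_i(w)-L_i(w_i^*)\big).$$

Condition (3) now asks that $\nu^2$ exceed $\kappa^2k\tau$ by a polylogarithmic factor. When it holds, Theorem 7 bounds the average excess Huber risk by $\widetilde O(\kappa\bar R^2k\tau)$. It also gives $\|z\|/r\le20G/(\mu r)=\widetilde O(\kappa)$ for every user. The excess squared-loss risk is therefore $\widetilde O(\kappa^2\bar R^2k\tau)$.

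For (b), take $\bar R=R$. For (a), take $\bar R=\max\{R,\Gamma\sqrt{2\log(16\kappa)}\}$, so that $r\ge\Gamma$ and $\nu=1$. If (3) fails, then $\kappa^2k\tau=\widetilde\Omega(1)$. In that case the users output zero, whose excess risk is at most $3\Gamma^2$. ∎

**Proof of Proposition 9.** Let $\tilde w_i=\mathsf{clip}(w_i,\Gamma)$, which is no farther from $w_i^*$ than $w_i$ is. The matrix $\frac1n\sum_i\tilde w_i\tilde w_i^\top$ has sensitivity at most $2\Gamma^2/n$. Release it with Gaussian noise and symmetrize. By (F1) and (F2), the noise $\Xi$ satisfies $\|\Xi\|=\widetilde O(\Gamma^2\sqrt d/(n\epsilon))$ with probability at least $1-\beta$. Let $U^{\rm priv}$ contain the top $k$ eigenvectors of the released matrix, and set $v_i^{\rm priv}=(U^{\rm priv})^\top\tilde w_i$.

Let $\Pi$ and $\Pi^*$ project onto the ranges of $U^{\rm priv}$ and $U^*$. Put $t^2=\frac1n\sum_i\|(I-\Pi)\tilde w_i\|^2$. The optimality of $\Pi$ for the released matrix gives
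$$t^2\le a^2+\langle\Xi,\Pi-\Pi^*\rangle\le a^2+2\sqrt k\,\|\Xi\|\,\|(I-\Pi)U^*\|_F.$$
Here we used that $\Pi-\Pi^*$ has rank at most $2k$ and Frobenius norm $\sqrt2\|(I-\Pi)U^*\|_F$. Moreover,
$$\|(I-\Pi)U^*\|_F\le\min\{\sqrt k,(t+a)/\sigma_*\}.$$
Hence $t^2\le Ca^2+C\min\{k\|\Xi\|,\ k\|\Xi\|^2/\sigma_*^2\}$. The error in the statement is at most $(t+a)^2$. ∎

### B.2 Private sketching results

**Proof of Lemma 10.** Put $\Pi=\Pi_{q+1}$. Without clipping,
$$\sum_lY_lQ_l^\top=N\Pi+\sum_lZ_lQ_l^\top.$$
The blocks $Q_l$ are mutually orthogonal and have at most $d$ columns in total. We may take the $Z_l$ to be consecutive columns of one $d\times d$ Gaussian matrix, so (F2) bounds the norm of the last sum by $C\sigma\sqrt{d\iota}$. It remains to bound $\|N(I-\Pi)\|$. This is zero if $b=d$, so assume $b<d$.

Let $\Xi$ be $\sigma$ times a GOE matrix independent of $\Omega$, and let $A=N+\Xi$. Consider the ideal process that uses $Y_l=AQ_l$.

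**Claim:** The sequence $(Q_l)$ has the same law in the ideal and the actual process.

In the ideal process, condition on $\Omega,\Xi Q_1,\dots,\Xi Q_{l-1}$. These determine $Q_1,\dots,Q_l$. We show by induction that the compression of $\Xi/\sigma$ to the range of $I-\Pi_{l-1}$ is conditionally GOE, where $\Pi_0=0$. This is clear for $l=1$.

Given the statement for $l$, write the compression in an orthonormal basis that begins with $Q_l$. By orthogonal invariance, its two diagonal blocks and its off-diagonal block are independent. Revealing $\Xi Q_l$ exposes only the first diagonal block and the off-diagonal block, since $\Pi_{l-1}\Xi Q_l$ is already determined. This proves the statement for $l+1$. The off-diagonal block has independent standard Gaussian entries, so $(I-\Pi_l)\Xi Q_l$ has the conditional law of $(I-\Pi_l)Z_l$. Only this part of the noise affects $Q_{l+1}$, which proves the claim.

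In the ideal process, $A$ maps the range of $\Pi_l$ into the range of $\Pi_{l+1}$. So the range of $\Pi$ contains that of $A^q\Omega$. Let $u$ be any unit vector with $\Pi u=0$, and put $z=A^qu$. Then $\Omega^\top z=0$.

Let $V$ contain $b$ eigenvectors of $A$ whose eigenvalues are largest in absolute value. Let $\varsigma$ be the $(b+1)$-st singular value of $A$, so that $\varsigma\le\lambda_{b+1}+\|\Xi\|$. Write $z=Va+z'$ with $V^\top z'=0$. Then $\|z'\|\le\varsigma^q$ and $\Omega^\top Va=-\Omega^\top z'$.

The matrix $\Omega^\top V$ is standard Gaussian, because $A$ is independent of $\Omega$. By (F2), with probability at least $1-Ce^{-\iota}$, all such $u$ satisfy
$$\|z\|\le\big(1+\|(\Omega^\top V)^{-1}\|\,\|\Omega\|\big)\varsigma^q\le e^{2\iota}\varsigma^q\le(2\varsigma)^q.$$
Jensen's inequality gives $\|Au\|^{2q}=(u^\top A^2u)^q\le u^\top A^{2q}u=\|z\|^2$. Hence
$$\|Nu\|\le2\varsigma+\|\Xi\|\le2\lambda_{b+1}+3\|\Xi\|.$$
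By (F2), $\|N(I-\Pi)\|\le2\lambda_{b+1}+C\sigma\sqrt{d\iota}$ with probability at least $1-Ce^{-\iota}$. This event depends only on $(Q_l)$, so the claim transfers it to the actual process. Taking the symmetric part does not increase the error. ∎

**Proof of Lemma 11.** For $M\succeq0$ and symmetric $A$, define the gain $\Psi_M(A)=\Phi(A+M)-\Phi(A)$. It is nonnegative by (F3).

**Claim:** For all symmetric $A$ and $E$, we have $\sqrt{\Psi_M(A+E)}\le\sqrt{\Psi_M(A)}+\|E\|/\sqrt2$.

Let $\varphi(t)=\Psi_M(A+tE)$. By (F3), $\varphi''\le\|E\|^2$. Therefore, for all real $t$,
$$0\le\varphi(t)\le\varphi(0)+t\varphi'(0)+t^2\|E\|^2/2.$$
The quadratic on the right is nonnegative, so $|\varphi'(0)|\le\|E\|\sqrt{2\varphi(0)}$. Setting $t=1$ proves the claim.

For a dyadic interval $\mathcal I=\{a+1,\dots,a+2^h\}$, define
$$A_{\mathcal I}=\sum_{t\in\mathcal I}M_t,\qquad E_{\mathcal I}=\widehat A_{\mathcal I}-A_{\mathcal I},\qquad V(\mathcal I)=\Psi_{\eta A_{\mathcal I}}(\eta\widehat A_a).$$
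Let $V_h$ be the sum of $V(\mathcal I)$ over the intervals of length $2^h$.

Suppose $h\ge1$, and let $\mathcal I_1,\mathcal I_2$ be the left and right halves of $\mathcal I$. Since $2^h$ divides $a$, we have $\widehat A_{a+2^{h-1}}=\widehat A_a+A_{\mathcal I_1}+E_{\mathcal I_1}$. The claim gives
$$V(\mathcal I)=V(\mathcal I_1)+\Psi_{\eta A_{\mathcal I_2}}(\eta\widehat A_a+\eta A_{\mathcal I_1})\le V(\mathcal I_1)+\Big(\sqrt{V(\mathcal I_2)}+\frac{\eta\|E_{\mathcal I_1}\|}{\sqrt2}\Big)^2.$$
The left halves at this level have total length $T/2$. So (4) gives $\sum_{\mathcal I_1}\eta^2\|E_{\mathcal I_1}\|^2\le1/2$. Summing over $\mathcal I$ and applying the Euclidean triangle inequality yields
$$\sqrt{V_h}\le\sqrt{V_{h-1}}+\tfrac12 .$$
Therefore $V_H\le2V_0+H^2/2$.

At the root, $V_H=\Phi(\eta\sum_tM_t)-\log d\ge\eta\|\sum_tM_t\|-\log d$. At a leaf, the Golden–Thompson inequality and $e^{\eta M_t}\preceq I+2\eta M_t$ give
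$$V(\{t\})\le\log\operatorname{tr}(D_te^{\eta M_t})\le2\eta\langle D_t,M_t\rangle.$$
Combining these three bounds and dividing by $\eta T=1/\theta$ proves the lemma. ∎

## Appendix C. Missing Proofs for Section 4

We combine the van Trees identity [GL95] with the score attack [CWZ23].

**Proof of Theorem 12.** Consider a group of $n'$ users who share a parameter $\vartheta\in[-a,a]^{d'}$, placed in the first $d'$ coordinates. Draw its coordinates independently with density $a^{-1}\cos^2(\pi t/(2a))$. This density vanishes at $\pm a$ and has Fisher information $\pi^2/a^2$. The parameters of users outside the group are independent of $\vartheta$.

Fix a user $i$ in the group. Let $\hat\vartheta$ be the projection of its output onto the cube, and put $\varrho^2=\mathbb E\|\hat\vartheta-\vartheta\|^2$. Let $Z_0$ be the score of the prior, and let $Z_l$ be the score of user $l$'s data with respect to $\vartheta$. Given $\vartheta$, each $Z_l$ in the group has mean zero and covariance $mI_{d'}$. Integration by parts in $\vartheta$ gives
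$$d'=\mathbb E\Big\langle\hat\vartheta-\vartheta,\ Z_0+\sum_{l\text{ in the group}}Z_l\Big\rangle.$$
By Cauchy–Schwarz, the terms for $Z_0$ and $Z_i$ are at most $\varrho\pi\sqrt{d'}/a$ and $\varrho\sqrt{md'}$.

For $l\ne i$, let $\hat\vartheta'$ be the estimate obtained after resampling $S_l$ given $\vartheta$. Put $A=\langle\hat\vartheta-\vartheta,Z_l\rangle$ and $A'=\langle\hat\vartheta'-\vartheta,Z_l\rangle$. Given $\vartheta$, the estimate $\hat\vartheta'$ is independent of $Z_l$, so $\mathbb EA'=0$ and $\mathbb E|A'|\le\varrho\sqrt m$. Both $A$ and $A'$ have $L^2$ norm at most $2ad'\sqrt m$.

The output of user $i$ is DP with respect to $S_l$. So the law of each of $A,A'$ exceeds $e^\epsilon$ times the law of the other by total mass at most $\delta$. Applying Cauchy–Schwarz to this excess mass gives
$$\mathbb EA_+\le e^\epsilon\,\mathbb EA'_++2ad'\sqrt{m\delta},\qquad \mathbb EA'_-\le e^\epsilon\,\mathbb EA_-+2ad'\sqrt{m\delta}.$$
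Since $\mathbb EA'_+=\mathbb EA'_-=\mathbb E|A'|/2$ and $\sinh\epsilon\le2\epsilon$, we get $\mathbb EA\le2\epsilon\varrho\sqrt m+4ad'\sqrt{m\delta}$. Altogether,
$$d'\le\varrho\Big(\frac{\pi\sqrt{d'}}a+\sqrt{md'}\Big)+(n'-1)\big(2\epsilon\varrho\sqrt m+4ad'\sqrt{m\delta}\big). \tag{16}$$

We apply (16) to two priors.

*Separate users.* Make each user its own group, with $d'=\min\{k,b\}$ and $a=1/\sqrt m$. Then (16) gives $\varrho^2\ge c\min\{k,b\}/m$.

*Small groups.* Take $d'=d$ and $a=\sqrt{b/(md)}$, and let $n_0=\lceil d/(\epsilon\sqrt b)\rceil$. Divide $\min\{n,kn_0\}$ users into at most $k$ groups of size at most $n_0$, with independent parameters. Give the remaining users the parameter zero. The term containing $\delta$ in (16) is at most $4d\sqrt{d\delta}/\epsilon\le d/2$. Thus $d/2\le(\pi+3)\varrho\,d\sqrt{m/b}$, so every grouped user has $\varrho^2\ge cb/m$. The average error over all $n$ users is at least
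$$c\min\Big\{\frac bm,\ \frac{kd\sqrt b}{mn\epsilon}\Big\}.$$

Under both priors, $\operatorname{rank}W^*\le k$ and $\|w_i^*\|^2\le b/m\le1$. Let $z_i$ be the distance from user $i$'s output to $w_i^*$. Then $\|\hat\vartheta-\vartheta\|^2\le4\min\{z_i^2,1\}$. The excess squared-loss risk is $z_i^2$, and the excess absolute-loss risk is
$$\sqrt{2/\pi}\,\Big(\sqrt{1+z_i^2}-1\Big)\ge\tfrac14\min\{z_i^2,1\}.$$
Taking the larger of the two Bayes risks proves (a).

For (b), apply (a) with $k=\lfloor b/(m\tau)\rfloor$. This integer lies in $[1,d]$ and satisfies $k\tau\le b/m\le2k\tau$. The instances have $\|W^*\|_*\le B_0\sqrt n$ for $B_0=\sqrt{kb/m}$. The excess risk is at least $ck\tau\ge cB_0\sqrt{\tau/2}$. Multiplying all labels and parameters by $B/B_0$ multiplies the absolute loss by the same factor, which proves (b). ∎
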